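# Asymptotic Minimax Error of Sparse Conjoint Analysis With Gaussian Profiles and Outliers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tsakonas, Jaldén, Sidiropoulos and Ottersten derived a Cramér-Rao lower bound (CRLB) for a sparse probit choice model in which $\kappa_o$ of the $N$ responses carry additive outliers. We determine the asymptotic minimax mean-square error (MSE) in this model, over all estimators. We assume Gaussian profile differences and outliers that do not depend on them. We also assume that the $\kappa_w$ nonzero partworths among $p$ are not too small, that their norm lies in a fixed interval, and that $\kappa_w\log^2(pN)$ is polynomially smaller than $N$. For bounded outliers whose fraction tends to any limit below one, the minimax MSE is $1+o(1)$ times the sum of the CRLB and an outlier term. This term has order $(\kappa_o/N)^2(\log L/L)^4$, where $L=\log(16+\kappa_o^2/N)$, and its constant has a closed form for fractions up to 43%. The one exception is bounded $\kappa_w$ with $\kappa_o$ of order $\sqrt N$, where we obtain only the order. For outliers of unrestricted size, uniformly consistent estimation is possible if and only if $N-\kappa_o\gg N/\sqrt{\log N}$. In that range we find the order of the minimax MSE, and its exact constant when $\kappa_o=N^{1-o(1)}$.**

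***Index Terms*—Conjoint analysis, probit model, outliers, sparse, CRLB, minimax estimation.**

## I. Introduction

Preference data often arrive as binary choices between products. Choice-based conjoint analysis (CA) explains each choice by the sign of a noisy linear utility, and seeks the weights of that utility, called *partworths*. Typically few features matter, and some responses are grossly wrong. Such responses can be modeled by a sparse vector added to the utilities [1], [2].

Tsakonas *et al.* [1] studied the probit version of this model. Using the constrained CRLB theory of [3], their Theorem 2 bounds the MSE of unbiased partworth estimators. At points of maximal support, the bound is that of an oracle which knows the relevant features and discards the contaminated responses. Their identifiability condition requires fewer than $N/2$ outliers, and they prove maximum likelihood (ML) consistency when the outlier fraction decays polynomially. They compare estimators with the CRLB numerically, but do not establish when it can be attained.

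Later work on binary regression with Gaussian design gives rates of convergence. The direction of a sparse parameter can be recovered under noise and adversarial sign flips [4]–[6], and flips leave an error proportional to their fraction [7]. Without outliers, the minimax rate for the full logistic parameter, including its norm, is found in [8].

Closest to our analysis is work on estimating a variance from *unquantized* observations with shifted means. Under sparse shifts of arbitrary size, the minimax rate is due to Comminges *et al.* [9] and, for all fractions below one half, to Kotekal and Gao [10]; see also [11]. Under bounded shifts without sparsity, Kotekal [12] obtained the squared-error rate $(\log\log N/\log N)^2$. Butucea and Matias [13] obtained an exact constant in a convolution model defined by Fourier decay conditions.

*Contributions:* We work with Gaussian profile differences, as in the simulations of [1], under assumptions (A1)–(A3) below. For bounded outliers, we replace the one-sided bound of [1] by an asymptotic equality. It covers biased estimators and every limiting outlier fraction below one, apart from one boundary regime (Theorem 1). It identifies the order of $\kappa_o$ at which the CRLB stops being attainable (Corollary 1). For unrestricted outliers we find the consistency threshold and the order of the error, with the exact constant when $\kappa_o=N^{1-o(1)}$ (Theorem 2). Unlike the bound of [1], these results are asymptotic and do not cover arbitrary fixed designs.

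Several tools are borrowed. Our pilot is the correlation estimator of [4], [14], and we refine it by the classical one-step method [15]. Reading a variance from high Fourier frequencies is the idea of [9]–[11], [13]. Reduction to a modulus of continuity follows [16], and moment matching by duality follows [17], [18]. The weighted polynomial estimate in Appendix B is of Mhaskar–Saff type [19].

Section II sets up the problem and Section III states the results. Sections IV and V construct an estimator, Section VI proves the lower bounds, and Section VII lists what remains open.

## II. Sparse CA Model & the CRLB

We observe the profile differences $\mathbf d_i\in\mathbb R^p$ and the choices

$$y_i=\operatorname{sign}(\mathbf d_i^{\rm T}\mathbf w+e_i+o_i),\qquad i=1,\dots,N.\tag{1}$$

The errors $e_i$ are i.i.d. Gaussian with known variance, which we scale to one. The integers $1\le\kappa_w\le p$ and $0\le\kappa_o<N$ may depend on $N$. Put

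$$\varepsilon_N=\kappa_o/N,\qquad\alpha_N=1-\varepsilon_N,\qquad L=\log(16+\kappa_o^2/N).$$

Fix $0<r_1<r_2<\infty$ and $R_o\in(0,\infty]$. The following assumptions hold throughout.

- **(A1)** The $\mathbf d_i$ are i.i.d. $\mathcal N(\mathbf 0,\mathbf I)$ and independent of the errors. The vector $\mathbf o$ is deterministic, with $\operatorname{card}(\mathbf o)\le\kappa_o$ and $\|\mathbf o\|_\infty\le R_o$.
- **(A2)** $\varepsilon_N\to\varepsilon\in[0,1]$, and $\kappa_w\log^2(pN)=O(N^{1-a})$ for some $a>0$.
- **(A3)** $\operatorname{card}(\mathbf w)=\kappa_w$ and $r=\|\mathbf w\|_2\in[r_1,r_2]$. Each nonzero entry has magnitude at least $\underline w_N=(\log N)^2\sqrt{\log(pN)/N}$.

Estimators may be randomized and may use all the constants above.

We write $\varphi,\Phi$ for the standard normal density and distribution function, $Z$ for a standard normal variable, $\gamma_v$ for the law $\mathcal N(0,v)$ or its density, and $\delta_x$ for a point mass. Also $\nu(f)=\int f\,d\nu$. Positive constants $c,C$ do not depend on $N$, $\mathbf w$ or $\mathbf o$, and $o(\cdot)$ terms are uniform in $(\mathbf w,\mathbf o)$.

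Let $\iota(x)=\varphi(x)^2/[\Phi(x)\Phi(-x)]$ and $S=\operatorname{supp}(\mathbf w)$. When $\operatorname{card}(\mathbf o)=\kappa_o$, the bound of [1, Theorem 2] is

$$\mathrm{CRLB}=\operatorname{Tr}\Big(\sum_{i:\,o_i=0}\iota(\mathbf d_i^{\rm T}\mathbf w)\,\mathbf d_{i,S}\mathbf d_{i,S}^{\rm T}\Big)^{-1}.$$

The mean of a summand has eigenvalue $I_2(r)=\mathbb E[Z^2\iota(rZ)]$ along $\mathbf w$, and $I_0(r)=\mathbb E\,\iota(rZ)$ in the orthogonal directions. Sub-Gaussian sample covariances converge in operator norm when the dimension is negligible relative to the sample size [20, Sec. 4.7]. Hence, if $\kappa_w=o(N\alpha_N)$,

$$\mathrm{CRLB}=(1+o_P(1))\frac{V_N(r)}{\alpha_N},\qquad V_N(r)\triangleq\frac1N\Big(\frac{\kappa_w-1}{I_0(r)}+\frac1{I_2(r)}\Big).\tag{2}$$

## III. Best Achievable MSE

Outliers can imitate additional Gaussian noise, and in a sign model more noise is equivalent to a shorter partworth vector. The following constant measures how much noise can be imitated on a unit frequency band.

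Let $\mathcal G(\varepsilon,b)$ be the set of nonnegative measures $G$ on $[-b,b]$ with total mass at most one and $G(\{0\})\ge1-\varepsilon$. For $b=\infty$ the domain is $\mathbb R$. Write $\hat G(\omega)=\int e^{\mathrm i\omega x}dG(x)$. For $0<\varepsilon<1$, let $s(\varepsilon)$ be the supremum of those $s\ge0$ for which some $G_0,G_1\in\mathcal G(\varepsilon,\infty)$ satisfy

$$\hat G_0(\omega)=e^{-s\omega^2/2}\,\hat G_1(\omega),\qquad|\omega|\le1.\tag{3}$$

*Lemma 1:* The supremum is attained, and $0<s(\varepsilon)\le2\pi/(1-\varepsilon)^2$. Moreover,

$$s(\varepsilon)=2\log\frac1{1-2\varepsilon}\qquad\text{for }\ \varepsilon\le\frac{1-e^{-2}}2=0.432\ldots$$

The proof is in Appendix A. Define

$$s_N=\begin{cases}4\varepsilon_N,&\varepsilon=0,\\ s(\varepsilon),&0<\varepsilon<1,\\ 2\pi/\alpha_N^2,&\varepsilon=1,\end{cases}\qquad\quad T_N(v)=\begin{cases}\dfrac{L}{R_o\sqrt v\,\log L},&R_o<\infty,\\[3mm] \sqrt{\dfrac{2L}{\theta\sinh\theta}},&R_o=\infty,\end{cases}$$

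where $\theta=\operatorname{arcosh}(1+v)$. The outlier term and the total benchmark are

$$A_N(r)=\Big(\frac{s_Nr^3}{4\,T_N(r^{-2})^2}\Big)^2,\qquad B_N(r)=V_N(r)+A_N(r).$$

We study the normalized minimax risk

$$\mathcal R_N=\inf_{\hat{\mathbf w}}\ \sup_{\mathbf w,\mathbf o}\ \frac{\mathbb E\|\hat{\mathbf w}-\mathbf w\|_2^2}{B_N(\|\mathbf w\|_2)},$$

where the supremum is over the parameters allowed by (A1) and (A3). The expectation includes the profile differences.

### A. Bounded Outliers

A fixed amplitude bound is the standing assumption of [1]. In this case

$$B_N(r)=\frac1N\Big(\frac{\kappa_w-1}{I_0(r)}+\frac1{I_2(r)}\Big)+\frac{s_N^2R_o^4r^2}{16}\Big(\frac{\log L}{L}\Big)^4.$$

*Theorem 1:* *Assume (A1)–(A3), $R_o<\infty$ and $\varepsilon<1$. Then $\mathcal R_N\asymp1$. If*

$$\kappa_w\to\infty,\quad\text{or}\quad\kappa_o^2/N\to0,\quad\text{or}\quad\kappa_o^2/N\to\infty,\tag{4}$$

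*then $\mathcal R_N\to1$.*

The interval $[r_1,r_2]$ may be arbitrarily short, so the constant is sharp at every signal strength.

*Corollary 1:* Assume (A1)–(A3), $R_o<\infty$ and $\varepsilon<1$. Put $K=\log(16+\kappa_w)$ and

$$\kappa^\star=\sqrt{N\kappa_w}\,(K/\log K)^2.$$

The minimax risk normalized by $V_N$ instead of $B_N$ tends to $1$ if $\kappa_o/\kappa^\star\to0$, and to $\infty$ if $\kappa_o/\kappa^\star\to\infty$.

*Proof:* Put $x=\kappa_o/\sqrt N$ and $x^\star=\kappa^\star/\sqrt N$, and regard $(L/\log L)^2$ as a function $\Lambda(x)$. Since $s_N\asymp\varepsilon_N$ and $x^\star\asymp\sqrt{\kappa_w}\Lambda(x^\star)$,

$$\sqrt{A_N/V_N}\asymp\frac{x}{x^\star}\cdot\frac{\Lambda(x^\star)}{\Lambda(x)}.$$

The last ratio and its reciprocal are at most $C\max(x/x^\star,x^\star/x)^{1/2}$. Thus $A_N/V_N$ tends to $0$ or $\infty$ in the two cases. In the first case, every subsequence has a further subsequence satisfying (4). Now apply Theorem 1. ■

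### B. Unrestricted Outliers

For $R_o=\infty$ the outlier term is

$$A_N(r)=\Big(\frac{s_N\,r\sqrt{1+2r^2}\,\operatorname{arcosh}(1+r^{-2})}{8L}\Big)^2.$$

*Theorem 2:* *Assume (A1)–(A3) and $R_o=\infty$.*

*(i) If $\alpha_N\sqrt{\log N}\to\infty$, then $B_N\to0$ and $\mathcal R_N\asymp1$. If in addition $\log\kappa_o/\log N\to1$ or $A_N=o(V_N)$, then $\mathcal R_N\to1$.*

*(ii) If $\alpha_N\sqrt{\log N}\not\to\infty$, then $\limsup_N\inf_{\hat{\mathbf w}}\sup_{\mathbf w,\mathbf o}\mathbb E\|\hat{\mathbf w}-\mathbf w\|_2^2>0$.*

We record some consequences of (A2), valid in the settings of Theorems 1 and 2(i). Put $\beta_N=\sqrt{\kappa_w}\,\underline w_N$. Then $\beta_N=O(N^{-a/3})$, $V_N\asymp\kappa_w/N$ and $A_N\ge c\,\varepsilon_N^2/L^4$. It follows that

$$\beta_N^4+\beta_N^2\varepsilon_N^2+\varepsilon_NV_N=o(B_N).\tag{5}$$

Indeed, $\beta_N^4=o(V_N)$, $\beta_N^2L^4\to0$, and $\varepsilon_NV_N\le CL^2\sqrt{V_N}\,B_N$. Similarly,

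$$1/N=o(A_N)\ \text{ if }L\to\infty,\qquad V_N/\alpha_N=o(A_N)\ \text{ if }\frac{\log\kappa_o}{\log N}\to1.\tag{6}$$

*Remark 1:* By (2), (5) and (6), $B_N=(1+o_P(1))(\mathrm{CRLB}+A_N)$. So $A_N$ is the term that the bound of [1] misses.

By passing to subsequences, we may assume in the proofs that $L$ is bounded or $L\to\infty$. In the latter case, put

$$\varepsilon_N^\pm=\varepsilon_N(1\pm2/\log\kappa_o),\qquad\mathcal G^\pm(b)=\mathcal G(\varepsilon_N^\pm,b).$$

Then $\varepsilon_N^\pm\sim\varepsilon_N$. Also $1-\varepsilon_N^\pm\sim\alpha_N$, provided $\alpha_N\ge c/\sqrt{\log N}$.

## IV. Identifiability of the Noise Level

In this section the hypotheses of Theorem 1 or 2(i) hold and $L\to\infty$. Fix a compact interval $\mathcal I\subset(0,\infty)$ containing $[r_2^{-2},r_1^{-2}]$ in its interior.

Once the direction of $\mathbf w$ is known, (1) reduces to the scalar model

$$y=\operatorname{sign}(t+\sqrt v\,Z+x),\qquad t\sim\mathcal N(0,1),\tag{7}$$

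with $v=r^{-2}$ and $x=o/r$. If $x$ has law $G$, then $\mathbb E[y\mid t]$ equals

$$F_{v,G}(t)=\int\big[2\Phi\big((t+x)/\sqrt v\big)-1\big]\,dG(x).$$

We use this notation for signed measures too. For $G_0,G_1\in\mathcal G^+(\infty)$ and $\Delta>0$,

$$F_{v,G_0}-F_{v+\Delta,G_1}=F_{v,\nu},\qquad\nu\triangleq G_0-\gamma_\Delta*G_1.$$

Separating the common atom at zero and using Taylor's formula gives

$$|\nu(f)|\le2\varepsilon_N^+\|f\|_\infty+\tfrac12\Delta\|f''\|_\infty.\tag{8}$$

### A. Spectrum of the Binary Channel

Let $h_j$ be the orthonormal Hermite polynomials for $\varphi$, and let $\psi_j$ be the orthonormal Hermite functions on $\mathbb R$. We use the classical bounds $|h_j\varphi|\le1$, $|\psi_j|\le1$ and $|\psi_j''|\le C(j+1)$. Put

$$a_j(F)=\mathbb E[F(Z)h_j(Z)],\qquad\|F\|^2=\mathbb EF(Z)^2,\qquad\|F\|_*^2=\sum_{j\ge0}\frac{a_j(F)^2}{(j+1)^2}.$$

Recall that $\|F'\|^2=\sum_jj\,a_j(F)^2$.

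*Lemma 2:* Let $v\in\mathcal I$, $\cosh\theta=1+v$, $\lambda=(\sinh\theta)^{-1/2}$ and $\nu_j=\int\psi_j(\lambda x)\,d\nu(x)$. Then

$$\|F_{v,\nu}'\|^2\asymp\sum_{j\ge0}e^{-\theta j}\nu_j^2,\tag{9}$$

$$|a_j(F_{v,\nu})|\le C(\varepsilon_N+\Delta)(j+1)(1+v)^{-j/2}.\tag{10}$$

*Proof:* We have $F'_{v,\nu}(t)=2\int\gamma_v(t+x)\,d\nu(x)$. A Gaussian integration, followed by Mehler's formula [21], gives

$$\begin{aligned}\int\gamma_v(t+x)\gamma_v(t+x')\varphi(t)\,dt&=\frac1{2\pi\sinh\theta}\exp\Big(-\frac{(x^2+x'^2)\cosh\theta-2xx'}{2\sinh^2\theta}\Big)\\&=\frac1{\sqrt{2\pi\sinh\theta}}\sum_{j\ge0}e^{-\theta(j+1/2)}\psi_j(\lambda x)\psi_j(\lambda x').\end{aligned}$$

Integrating against $\nu\otimes\nu$ proves (9).

Next let $\varrho=(1+v)^{-1/2}$. Conditioning on $t+\sqrt vZ$ gives

$$a_j(F_{v,\delta_x})=\varrho^j\,\mathbb E[h_j(Z)\operatorname{sign}(Z+\varrho x)].$$

This function of $x$ is bounded by $\varrho^j$. Its second derivative has modulus $2\varrho^{j+2}\sqrt{j+1}\,|(h_{j+1}\varphi)(\varrho x)|$. Now (8) gives (10). ■

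### B. A Stability Inequality

Let $\chi_\omega(x)=\exp(\mathrm i\omega x-\lambda^2x^2/2)$.

*Lemma 3:* Consider sequences $v,v+\Delta\in\mathcal I$ and $G_0,G_1\in\mathcal G^+(\infty)$. If $T\to\infty$, $s_N/T^2\to0$ and

$$\sup_{|\omega|\le T}|\nu(\chi_\omega)|=o(\Delta/T),\tag{11}$$

then $\limsup T^2\Delta/s_N\le1$.

*Proof:* Put $\tilde\Delta=\Delta/(1+\lambda^2\Delta)$. A Gaussian integration gives $|\gamma_\Delta*\chi_\omega|\le e^{-\omega^2\tilde\Delta/2}$. The function $\int_{-1}^1(1-|\omega|)\chi_{\omega T}\,d\omega$ is a Fejér kernel times a Gaussian, so it is nonnegative and equals one at zero. Testing $\nu$ against it yields

$$1-\varepsilon_N^+\le\sqrt{2\pi/(T^2\tilde\Delta)}+o(1/T).$$

Since $\alpha_NT\to\infty$, we get $T^2\tilde\Delta\le(1+o(1))\,2\pi/\alpha_N^2$. In particular $\tilde\Delta\to0$ and $\Delta\sim\tilde\Delta$. This settles the case $\varepsilon=1$.

If $\varepsilon=0$, then

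$$1-2\varepsilon_N^+\le\operatorname{Re}G_0(\chi_T)\le e^{-T^2\tilde\Delta/2}+o(\Delta).$$

This forces $T^2\Delta\to0$. Expanding the exponential then gives $T^2\Delta\le(4+o(1))\varepsilon_N$.

If $0<\varepsilon<1$, dilate $G_0,G_1$ by the factor $T$. Pass to a subsequence along which $T^2\Delta$ tends to its upper limit $s$ and both measures converge vaguely. The limits $\bar G_0,\bar G_1$ lie in $\mathcal G(\varepsilon,\infty)$.

For continuous $k$, the function $f(x)=\int_{-1}^1k(\omega)e^{\mathrm i\omega x}d\omega$ vanishes at infinity. Hence $f(x)e^{-\lambda^2x^2/(2T^2)}\to f(x)$ uniformly, and (11) gives $\bar G_0(f)=\bar G_1(f*\gamma_s)$. Since $k$ is arbitrary, (3) holds, and so $s\le s(\varepsilon)$. ■

*Proposition 1:* Fix $\eta>0$, and put $\Delta_N(v)=(1+\eta)s_N/T_N(v)^2$ and $M_N=e^{L/2}/L^3$. For all large $N$, the inequality

$$v'-v\le\Delta_N(v)+M_N\|F_{v,G_0}-F_{v',G_1}\|_*\tag{12}$$

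holds for all $v<v'$ in $\mathcal I$, all $G_0\in\mathcal G^+(R_o\sqrt v)$ and all $G_1\in\mathcal G^+(R_o\sqrt{v'})$.

*Proof:* Suppose that (12) fails along a subsequence. With $\Delta=v'-v$ and $F=F_{v,\nu}$, we then have

$$\Delta>\Delta_N(v),\qquad\varepsilon_N+\Delta\le CL^2\Delta,\qquad\|F\|_*\le L^3e^{-L/2}\Delta.$$

Split $\sum_jj\,a_j(F)^2$ at a large constant multiple of $L$. Bound the first part through $\|F\|_*$ and the rest by (10). This gives $\|F'\|^2\le CL^9\Delta^2e^{-L}$. By (9), for every $m$,

$$\sum_{j\le m}\nu_j^2\le CL^9\Delta^2e^{\theta m-L}.\tag{13}$$

Fix a small $\xi>0$.

*Step 1 (any $R_o$).* Take $T=(1-\xi)\sqrt{2L/(\theta\sinh\theta)}$ and $m=\lfloor(1-\xi)L/\theta\rfloor$. With $\mu=\omega^2/(2\lambda^2)$, the Hermite generating function gives

$$\chi_\omega(x)=\pi^{1/4}e^{-\mu/2}\sum_{j\ge0}\frac{(\mathrm i\omega/(\sqrt2\lambda))^j}{\sqrt{j!}}\,\psi_j(\lambda x).$$

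The squared moduli of the coefficients are $\sqrt\pi\,e^{-\mu}\mu^j/j!$. By (13) and Cauchy–Schwarz, the terms $j\le m$ contribute at most $CL^{9/2}\Delta e^{-\xi L/2}$ to $|\nu(\chi_\omega)|$.

For $|\omega|\le T$ and $j>m$ we have $\mu\le(1-\xi)j$, so $e^{-\mu}\mu^j/j!\le((1-\xi)e^\xi)^j$. By (8), these terms contribute at most $CL^2\Delta e^{-cm}$. Thus (11) holds, and Lemma 3 gives $\Delta\le(1+o(1))s_N/T^2$. If $R_o=\infty$, this contradicts $\Delta>\Delta_N(v)$ once $\xi$ is small.

*Step 2 ($R_o<\infty$).* Now $s_N$ is bounded, so Step 1 gives $\Delta=O(1/L)$. Redefine

$$m=\Big\lfloor\frac{(1-\xi)L}{\log L}\Big\rfloor,\qquad b=(1+\xi)R_o\sqrt v,\qquad T=\frac{(1-\xi)m}b.$$

Note that $m\Delta\to0$.

We use two classical facts [22]. First, if a function is analytic and bounded by $M$ inside the Bernstein ellipse of parameter $e^u$, its $j$th Chebyshev coefficient is at most $2Me^{-ju}$ in modulus. Second, a polynomial of degree at most $m$ satisfies

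$$|P(z)|\le\max_{[-b,b]}|P|\cdot\min\{e^{m|z|/b},\,(1+2|z|/b)^m\},\qquad z\in\mathbb C.\tag{14}$$

For $|\omega|\le T$, let $P$ be the degree-$m$ Chebyshev truncation of $e^{\mathrm i\omega x}$ on $[-b,b]$. The $j$th coefficient of $e^{\mathrm i\omega x}$ is at most $2\exp((1-\xi)m\sinh u-ju)$. For a small fixed $u$, this is at most $2e^{-cj}$ when $j>m$. The first two derivatives of the $j$th Chebyshev polynomial are $O(j^4)$ on the interval. Therefore

$$E(x)=(e^{\mathrm i\omega x}-P(x))\,e^{-\lambda^2x^2/2}$$

satisfies $|E|+|E''|\le Ce^{-cm}$ on $[-b,b]$. By (14), also $|E(x)|\le Ce^{m|x|/b}$ on $\mathbb R$.

Both $G_0$ and $G_1$ are supported in $[-b+c_0,b-c_0]$ for a fixed $c_0>0$. Represent the convolution with $\gamma_\Delta$ by adding $\sqrt\Delta Z$. On the symmetric event $\sqrt\Delta|Z|\le c_0$, argue as in (8). On its complement, use Cauchy–Schwarz. The result is

$$|\nu(E)|\le CL^2\Delta e^{-cm}+C\exp(Cm+Cm^2\Delta-c/\Delta)=o(\Delta/T),$$

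where we used $m\Delta\to0$ and $T\le C/\Delta$.

The function $P(x)e^{-\lambda^2x^2/2}$ lies in the span of $\psi_j(\lambda x)$, $j\le m$. By (14), its squared $L^2(\mathbb R)$ norm is at most $(Cm)^m$. So (13) gives

$$\big|\nu\big(Pe^{-\lambda^2x^2/2}\big)\big|^2\le C(Cm)^mL^9\Delta^2e^{\theta m-L}\le\Delta^2e^{-\xi L/2}.$$

Thus (11) holds again. The ratio $T/T_N(v)$ tends to $(1-\xi)^2/(1+\xi)$, so for small $\xi$ Lemma 3 contradicts $\Delta>\Delta_N(v)$. ■

## V. An Estimator Attaining the Bound

Assume the hypotheses of Theorem 1 or 2(i), and write $\mathbf w=r\mathbf u$.

### A. Pilot Estimate

Choose $n_1=\lceil N/\log N\rceil$ responses uniformly at random, and let $\mathbf z$ be the average of $y_i\mathbf d_i$ over them. Gaussian integration by parts gives

$$\mathbb E[y_i\mathbf d_i]=\mu_0(r)\,e^{-o_i^2/(2+2r^2)}\,\mathbf u,\qquad\mu_0(r)=\sqrt{2/\pi}\,\frac r{\sqrt{1+r^2}}.$$

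By Hoeffding's inequality for sampling without replacement, the outlier fraction in the pilot sample is at most $\varepsilon_N+\underline w_N$, except with probability $O(N^{-2})$. Given such a split, $\mathbb E\mathbf z=\mu\mathbf u$ with $\mu\ge c\alpha_N$ and $|\mu-\mu_0(r)|\le C(\varepsilon_N+\underline w_N)$.

The coordinates of $y_i\mathbf d_i$ are sub-Gaussian. Hence, except with probability $O(N^{-2})$,

$$\|\mathbf z-\mu\mathbf u\|_\infty\le C\sqrt{\log(pN)/n_1}=o(\alpha_N\underline w_N).$$

On this event, the $\kappa_w$ entries of $\mathbf z$ of largest magnitude identify $S$. Keep these entries and normalize, obtaining a unit vector $\tilde{\mathbf u}$. Choose $\tilde r\in[r_1,r_2]$ so that $\mu_0(\tilde r)$ is closest to the norm of the kept entries. With $\tilde{\mathbf w}=\tilde r\tilde{\mathbf u}$,

$$\|\tilde{\mathbf u}-\mathbf u\|_2\le\beta_N,\qquad\|\tilde{\mathbf w}-\mathbf w\|_2\le C(\beta_N+\varepsilon_N).\tag{15}$$

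The final estimate will be projected onto the ball of radius $r_2$. The exceptional event then costs $O(N^{-2})=o(B_N)$, so we condition on a successful pilot.

Let $\mathbf P$ be the orthogonal projection onto the vectors supported on $S$ and orthogonal to $\tilde{\mathbf u}$. Write $\mathbf w=\rho\tilde{\mathbf u}+\mathbf q$ with $\mathbf q=\mathbf P\mathbf w$. Then $\|\mathbf q\|_2\le C\beta_N$ and $\rho=r+O(\beta_N^2)$. We use $\hat{\mathbf w}=\hat\rho\,\tilde{\mathbf u}+\hat{\mathbf q}$, whose squared error is $(\hat\rho-\rho)^2+\|\hat{\mathbf q}-\mathbf q\|_2^2$. Sums below run over the remaining $n=N-n_1$ responses, and $t_i=\tilde{\mathbf u}^{\rm T}\mathbf d_i$.

### B. Direction

Let $\ell(y,x)=y\varphi(x)/\Phi(yx)$, and put

$$\hat{\mathbf q}=\frac1{nI_0(\tilde r)}\sum_i\ell(y_i,\tilde rt_i)\,\mathbf P\mathbf d_i.$$

The function $J(x)=\varphi(x)/[\Phi(x)\Phi(-x)]$ satisfies $|\ell(y,x)|\le J(x)\le C(1+|x|)$, and

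$$\mathbb E[\ell(y_i,\tilde rt_i)\mid\mathbf d_i]=J(\tilde rt_i)\big[\Phi(\mathbf d_i^{\rm T}\mathbf w+o_i)-\Phi(\tilde rt_i)\big].\tag{16}$$

Since $\mathbf P\mathbf d_i$ is independent of $t_i$, integration by parts shows that the $i$th summand has mean

$$\mathbf q\;\mathbb E\big[J(\tilde rt_i)\,\varphi(\mathbf d_i^{\rm T}\mathbf w+o_i)\big].$$

The expectation is $I_0(\tilde r)+O(\|\tilde{\mathbf w}-\mathbf w\|_2)$ if $o_i=0$, and $O(1)$ otherwise. By (15), the bias of $\hat{\mathbf q}$ is $O(\beta_N(\beta_N+\varepsilon_N))$.

Next use the Lipschitz continuity of $\Phi$, Cauchy–Schwarz, and $\mathbb E\|\mathbf P\mathbf d_i\|_2^4\le3(\kappa_w-1)^2$. The second moment of the summand is $(\kappa_w-1)[I_0(\tilde r)+O(\|\tilde{\mathbf w}-\mathbf w\|_2)]$ if $o_i=0$, and $O(\kappa_w-1)$ otherwise. With (5), we conclude that

$$\mathbb E\|\hat{\mathbf q}-\mathbf q\|_2^2\le\frac{\kappa_w-1}{NI_0(r)}+o(B_N).\tag{17}$$

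### C. Magnitude

*1) Bounded $L$:* Take

$$\hat\rho=\tilde r+\frac1{nI_2(\tilde r)}\sum_i\ell(y_i,\tilde rt_i)\,t_i.$$

A second-order Taylor expansion in (16) shows that the bias is $O(\|\tilde{\mathbf w}-\mathbf w\|_2^2+\varepsilon_N)$. The variance is at most $(1+o(1))/(NI_2(r))$, by the argument above. Thus

$$\mathbb E(\hat\rho-\rho)^2\le\frac1{NI_2(r)}+O(\varepsilon_N^2)+o(B_N).\tag{18}$$

Here $\varepsilon_N^2=O(1/N)$. Moreover, $\varepsilon_N^2=o(V_N)$ if (4) holds or if $A_N=o(V_N)$.

*2) $L\to\infty$:* The pairs $(t_i,y_i)$ follow (7) exactly, with

$$v=\frac{1+\|\mathbf q\|_2^2}{\rho^2}=r^{-2}+O(\beta_N^2),\qquad x_i=\frac{o_i}\rho.$$

The empirical law $G$ of the $x_i$ belongs to $\mathcal G^+(R_o\sqrt v)$, because $\kappa_o/n\le\varepsilon_N^+$ and $1/\rho\le\sqrt v$.

Each $\hat a_j=n^{-1}\sum_iy_ih_j(t_i)$ has mean $a_j(F_{v,G})$ and variance at most $1/n$. Identify functions with their coefficient sequences. Then $X=\|\hat a-F_{v,G}\|_*$ satisfies $\mathbb EX^2\le2/n$. Define

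$$\hat v=\inf\Big\{v'+\tfrac12\Delta_N(v')+M_N\|\hat a-F_{v',G'}\|_*\ :\ v'\in\mathcal I,\ G'\in\mathcal G^+(R_o\sqrt{v'})\Big\}.$$

This is a Lipschitz function of $\hat a$, and hence measurable.

The choice $(v',G')=(v,G)$ shows that $\hat v\le v+\Delta_N(v)/2+M_NX$. For $v'\ge v$ the objective is at least $v$. For $v'<v$, Proposition 1 shows that it is at least $v-\Delta_N(v')/2-M_NX$. Since $\Delta_N$ is increasing,

$$|\hat v-v|\le\tfrac12\Delta_N(v)+M_NX.$$

Project $\hat v$ onto $\mathcal I$ and set $\hat\rho=\hat v^{-1/2}$. As $\Delta_N(v)\to0$,

$$|\hat\rho-\rho|\le(1+o(1))\frac{r^3\Delta_N(v)}4+CM_NX+C\beta_N^2.$$

Finally, $\mathbb E(M_NX)^2=O(\varepsilon_N^2/L^6)=o(A_N)$. Therefore

$$\mathbb E(\hat\rho-\rho)^2\le(1+\eta)^2A_N(r)+o(B_N).\tag{19}$$

Since $\eta$ is arbitrary, (17)–(19) prove all the upper bounds in Theorems 1 and 2(i).

## VI. Lower Bounds for All Estimators

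### A. Indistinguishable Noise Levels

In this subsection $L\to\infty$ and $\alpha_N\ge c/\sqrt{\log N}$. The next lemma is proved in Appendix B.

*Lemma 4:* Fix $\tau\in(0,1)$ and let $m=m_N\to\infty$. The following hold for large $N$.

(a) There are symmetric $G_0,G_1\in\mathcal G^-(\infty)$ such that $G_0-\gamma_{s_N}*G_1$ annihilates $P(x)e^{-\tau^2x^2/(4m)}$ for every polynomial $P$ of degree at most $m$.

(b) If $\varepsilon<1$, there are probability measures $G_0,G_1\in\mathcal G^-(m/\tau^2)$ such that $G_0-\gamma_{s_N}*G_1$ annihilates every polynomial of degree at most $m$.

Fix $r\in(r_1,r_2)$ and put $v=r^{-2}$. Call a sequence $\Delta$ *undetectable* if there are probability laws $\Pi_0,\Pi_1$ on $[-R_o\sqrt v,R_o\sqrt v]$ with the following two properties.

- Each puts mass at most $\varepsilon_N(1-1/\log\kappa_o)$ away from zero.
- Samples of $N$ independent pairs $(t,y)$ from (7), drawn under $(v,\Pi_0)$ and under $(v+\Delta,\Pi_1)$, have total variation distance tending to zero.

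*Proposition 2:* For each $\tau\in(0,1)$ there is an undetectable sequence with

(i) $\Delta\sim\tau^6s_N/T_N(v)^2$, if $R_o<\infty$ and $\varepsilon<1$;

(ii) $\Delta\asymp s_N/L$, if $R_o=\infty$ and $\varepsilon<1$;

(iii) $\Delta\sim\tau^3s_N\theta\sinh\theta/(2\log\kappa_o)$, if $R_o=\infty$.

*Proof:* It suffices to make the $\chi^2$ divergence for one observation $o(1/N)$.

For (i) and (ii), let $\Pi_0,\Pi_1$ be the measures of Lemma 4(b), rescaled to an interval $[-b,b]$ chosen below. Put $\Delta=s_N\tau^4b^2/m^2$. The moments of $\nu=\Pi_0-\gamma_\Delta*\Pi_1$ vanish up to order $m$. Since $(\mathbb E|Z|^j)^{1/j}\le\sqrt j$,

$$|\nu(x^j)|\le(j\Delta)^{j/2}+2\varepsilon_N\big(b+\sqrt{j\Delta}\big)^j.$$

Use $j!\ge(j/e)^j$ and $\Delta\le C\varepsilon_Nb^2/m^2$. For a constant $C_0$ and all $j>m$, we obtain

$$\frac{\nu(x^j)^2}{j!\,v^j}\le9\varepsilon_N^2\Big(\frac{C_0b^2}m\Big)^j.$$

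The pair $(t,y)$ is a randomization of the latent variable $\sqrt vZ+x$, and $\gamma_v*\Pi_0\ge\alpha_N\gamma_v$. Hence, when $C_0b^2/m\le1/2$,

$$\chi^2\le\frac1{\alpha_N}\int\frac{(\gamma_v*\nu)^2}{\gamma_v}=\frac1{\alpha_N}\sum_{j>m}\frac{\nu(x^j)^2}{j!\,v^j}\le C\varepsilon_N^2\Big(\frac{C_0b^2}m\Big)^m.$$

Recall that $N\varepsilon_N^2\le e^L$. For (i), take $b=R_o\sqrt v$ and $m=\lceil L/(\tau\log L)\rceil$. For (ii), take $m=\lceil2L\rceil$ and $b^2=m/(eC_0)$. In both cases $N\chi^2\to0$.

For (iii), take $m=\lceil\log\kappa_o/(\tau\theta)\rceil$. Rescale the measures of Lemma 4(a) by the factor $\tau/(\lambda\sqrt{2m})$, and put $\Delta=\tau^2s_N/(2m\lambda^2)$. Then $\nu=G_0-\gamma_\Delta*G_1$ has $\nu_j=0$ for $j\le m$, and $\Delta\le C\varepsilon_N$. By symmetry $F_{v,\nu}$ is odd, so its coefficient $a_0$ vanishes. Hence (8) and (9) give

$$\|F_{v,\nu}\|^2\le\|F'_{v,\nu}\|^2\le C\varepsilon_N^2m^2e^{-\theta m}.$$

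Let $\zeta=\varepsilon_N/\log\kappa_o$. For $l=0,1$, form $\Pi_l$ from $(1-\zeta)G_l$ by splitting the missing mass equally between $+\infty$ and $-\infty$. The mass away from zero is at most $\varepsilon_N^-+\zeta$, as required. The two regression functions are bounded in modulus by $1-\zeta$, and they differ by $(1-\zeta)F_{v,\nu}$. Thus

$$N\chi^2\le N\|F_{v,\nu}\|^2/\zeta\le C\kappa_o^{1-1/\tau}\log^3\kappa_o\to0.$$

Replacing $\pm\infty$ by sufficiently large finite numbers changes each sample law by $o(1)$ in total variation. ■

### B. Completion of the Proofs

We use the scalar van Trees inequality [23]. For a smooth prior density that vanishes at the endpoints of its interval, the Bayes MSE is at least $1/(\bar I+I_{\rm prior})$. Here $\bar I$ is the average Fisher information of the data and $I_{\rm prior}$ is that of the prior. The squared-cosine prior on an interval of length $l$ has $I_{\rm prior}=4\pi^2/l^2$.

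Let $u_2,\dots,u_{\kappa_w}$ have independent squared-cosine priors on $[\underline w_N/r_1,\,2\underline w_N/r_1]$, and let $u_j=0$ for $j>\kappa_w$. Choose $u_1>0$ to make $\mathbf u$ a unit vector, so that $u_1=1-o(1)$. Put $\mathbf w=R\mathbf u$, where $R\in[r_1,r_2]$ and $(R,\mathbf o)$ is independent of $\mathbf u$. Then (A3) holds.

*The coordinates $j\ge2$.* Suppose that $R=r+o(1)$ and $\operatorname{card}(\mathbf o)=o(N)$. For $2\le j\le\kappa_w$, condition on $R$, $\mathbf o$ and the other free coordinates of $\mathbf u$. The vector $\partial\mathbf w/\partial w_j$ is orthogonal to $\mathbf w$ and has norm $1+o(1)$. Since $\iota$ is bounded, the Fisher information for $w_j$ is $N(I_0(r)+o(1))$. The prior information is $O(\underline w_N^{-2})=o(N)$. Hence

$$\sum_{j=2}^{\kappa_w}\mathbb E(\hat w_j-w_j)^2\ge(1-o(1))\frac{\kappa_w-1}{NI_0(r)}.\tag{20}$$

*First prior.* Take $\mathbf o=\mathbf 0$, and give $R$ the squared-cosine prior on $[r,r+\underline w_N]$. Given $\mathbf u$, the Fisher information for $R$ is $NI_2(R)$. Therefore $\mathbb E(\hat w_1-w_1)^2\ge(1-o(1))/(NI_2(r))$. With (20), the Bayes risk is at least $(1-o(1))V_N(r)$.

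This gives $\liminf\mathcal R_N\ge1$ whenever $A_N=o(V_N)$. If $L$ is bounded, then $A_N=O(V_N)$, and $A_N=o(V_N)$ under (4). So all lower bounds for bounded $L$ are proved.

*Second prior.* Let $L\to\infty$ and let $\Delta$ be undetectable. With equal probabilities, take either

- $R=v^{-1/2}$ and $x_i$ i.i.d. from $\Pi_0$, or
- $R=(v+\Delta)^{-1/2}$ and $x_i$ i.i.d. from $\Pi_1$.

Put $o_i=Rx_i$, so that $|o_i|\le R_o$. By Chebyshev's inequality, $\operatorname{card}(\mathbf o)>\kappa_o$ has probability at most $\log^2\kappa_o/\kappa_o\to0$. Condition each alternative on $\operatorname{card}(\mathbf o)\le\kappa_o$.

Given $\mathbf u$, the pairs $(\mathbf u^{\rm T}\mathbf d_i,y_i)$ are sufficient, so the two data laws are at total variation distance $o(1)$. For two equiprobable parameter values at distance $d$, the Bayes MSE is at least $d^2(1-\mathrm{TV})/4$. Thus

$$\mathbb E(\hat w_1-w_1)^2\ge\frac{1-o(1)}4\big(v^{-1/2}-(v+\Delta)^{-1/2}\big)^2.\tag{21}$$

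When $\Delta\to0$, the right side is $(1-o(1))\,r^6\Delta^2/16$.

*Theorem 1.* By Proposition 2(i), the bound (21) is $(\tau^{12}-o(1))A_N(r)$. If $\varepsilon>0$, then $A_N\sim B_N$ by (6). If $\varepsilon=0$, add (20) and use $1/N=o(A_N)$. In both cases the Bayes risk is at least $(\tau^{12}-o(1))B_N(r)$. Since $B_N(R)\sim B_N(r)$, letting $\tau\uparrow1$ finishes the proof. ■

*Theorem 2(i).* If $\log\kappa_o/\log N\to1$, then $\log\kappa_o\sim L$ and $A_N\sim B_N$. Proposition 2(iii) and (21) give $\liminf\mathcal R_N\ge\tau^6$, and we let $\tau\uparrow1$. This includes every $\varepsilon>0$. If $\varepsilon=0$, Proposition 2(ii) with (20) and (21) gives $\liminf\mathcal R_N>0$. ■

*Theorem 2(ii).* Pass to a subsequence on which $\alpha_N\sqrt{\log N}$ is bounded. Decreasing $\kappa_o$ cannot increase the minimax MSE. We may therefore assume that $\alpha_N\sim K_0/\sqrt{\log N}$, with the constant $K_0$ as large as we wish.

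Proposition 2(iii) then gives an undetectable sequence with $\Delta\to\pi\tau^3\theta\sinh\theta/K_0^2>0$. For large $K_0$, both values of $R$ lie in $[r_1,r_2]$, and the bound (21) stays away from zero. ■

## VII. Conclusion & Future Work

Under (A1)–(A3), the leading cost of outliers falls on the magnitude of the partworth vector. For bounded outliers with limiting fraction below one, adding this cost to the CRLB of [1] gives the asymptotic minimax MSE whenever (4) holds.

Exact constants remain open in two regimes. One is bounded $\kappa_w$ with $\kappa_o\asymp\sqrt N$. The other is $R_o=\infty$ with a polynomially small outlier fraction and a non-negligible outlier term. We have not treated bounded outliers with fraction tending to one, non-Gaussian designs, or outliers chosen after seeing the design. Our estimator is not the ML estimator of [1], and we make no claim about its computational cost or its accuracy at moderate $N$.

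## Appendix

### A. Proof of Lemma 1

Integrate (3) against $1-|\omega|$. Positivity of the Fejér kernel gives $1-\varepsilon\le\sqrt{2\pi/s}$. The supremum is attained by the vague compactness argument used in Lemma 3. Since $s(\cdot)$ is nondecreasing, its positivity will follow from the explicit formula.

At $\omega=1$, (3) gives $1-2\varepsilon\le\operatorname{Re}\hat G_0(1)\le e^{-s/2}$. This is the upper bound in the formula. For the lower bound, let $s=2\log(1/(1-2\varepsilon))\le4$ and $\alpha=1-\varepsilon=(1+e^{-s/2})/2$. For $\omega\in[0,1]$, put $x=\omega-1/2$ and

$$\Gamma_0(\omega)=\alpha\Big(1-\tanh\frac{sx}2\Big),\qquad\Gamma_1(\omega)=\frac{\alpha\,e^{s/8+sx^2/2}}{\cosh(sx/2)}.$$

Then $\Gamma_0=e^{-s\omega^2/2}\Gamma_1$ and $\Gamma_0(0)=\Gamma_1(0)=1$.

Expand each function as $\sum_{j\ge0}c_j\cos(\pi j\omega)$. We show that all $c_j\ge0$ and that $c_0\ge\alpha$. The two measures $\sum_jc_j(\delta_{\pi j}+\delta_{-\pi j})/2$ then belong to $\mathcal G(\varepsilon,\infty)$ and satisfy (3).

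The function $\Gamma_1$ is symmetric about $1/2$, so its odd coefficients vanish. It is convex, because $(\log\Gamma_1)''\ge s-s^2/4\ge0$. Hence $c_0\ge\Gamma_1(1/2)\ge\alpha$. For even $j\ge2$,

$$c_j=\frac2{(\pi j)^2}\int_0^1\Gamma_1''(\omega)\,(1-\cos\pi j\omega)\,d\omega\ge0.$$

The function $\Gamma_0-\alpha$ is antisymmetric about $1/2$. So $c_0=\alpha$, and the other even coefficients vanish. For odd $j$, the coefficient $c_j$ is a positive multiple of $\int_0^1k(\omega)\sin(\pi j\omega)\,d\omega$, where $k(\omega)=\operatorname{sech}^2(sx/2)$. This integral is positive for $j=1$. For $j\ge3$, use $k(0)\ge\operatorname{sech}^21$ and $|k''|\le s^2/2\le8$. Two integrations by parts give

$$\int_0^1k(\omega)\sin(\pi j\omega)\,d\omega\ge\frac1{\pi j}\Big(2\operatorname{sech}^21-\frac{16}{\pi^2j}\Big)>0,$$

since $2\operatorname{sech}^21>0.83$ and $16/(3\pi^2)<0.55$. ■

### B. Proof of Lemma 4

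We use four facts about an entire function $g$ of exponential type at most $\tau$ that is bounded on $\mathbb R$ [24].

- **(E1)** $|g(x+\mathrm iy)|\le\|g\|_\infty e^{\tau|y|}$.
- **(E2)** $\|g''\|_\infty\le\tau^2\|g\|_\infty$ (Bernstein's inequality).
- **(E3)** The Fourier transform of $g$ is supported in $[-\tau,\tau]$.
- **(E4)** If $g\ge0$ is integrable, then $g(0)\le\frac\tau{2\pi}\int g$ (by Poisson summation).

*A growth estimate.* If $f(z)=P(z)e^{-z^2/2}$ with $\deg P\le m$, then

$$|f(x+\mathrm iy)|\le\|f\|_\infty\exp\big(\sqrt{2m}\,|y|+y^2/2\big).\tag{22}$$

To prove this, put $b=\sqrt{2m}$ and $U(z)=\operatorname{Re}\int_b^z\sqrt{\zeta^2-b^2}\,d\zeta$, using the branch asymptotic to $\zeta$. The period around $[-b,b]$ is imaginary, so $U$ is single-valued and harmonic off this segment. It vanishes on the segment and is nonnegative on $\mathbb R$. At infinity, $U(z)=\operatorname{Re}z^2/2-m\log|z|+O(1)$.

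Thus $\log|f|+U$ is subharmonic and bounded above off the segment, and the maximum principle gives $|f|\le\|f\|_\infty e^{-U}$. Finally, $|\partial_yU|=|\operatorname{Im}\sqrt{z^2-b^2}|\le\sqrt{b^2+y^2}\le b+|y|$. Integrating in $y$ proves (22).

*Separation.* Suppose that (a) or (b) fails along a subsequence. In (a) we may ignore symmetry, since any matching pair can be symmetrized. In (b) we restrict $G_1$ further, to $[-m/\tau,m/\tau]$.

As $G_0$ and $G_1$ vary, $G_0$ and $\gamma_{s_N}*G_1$ define two convex sets of functionals on the finite-dimensional space of test functions. These sets are compact, by vague compactness, and they are disjoint. So some test function $f_N$ satisfies

$$\min_{G_0}G_0(f_N)>\max_{G_1}G_1(f_N*\gamma_{s_N}).$$

Let $g_N$ be $f_N$ minus its infimum over the domain of $G_0$. Let $S_N$ be the supremum of $g_N*\gamma_{s_N}$ over the domain of $G_1$. The separation inequality becomes

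$$(1-\varepsilon_N^-)\big[g_N(0)-(g_N*\gamma_{s_N})(0)\big]>\varepsilon_N^-S_N.\tag{23}$$

In (a), allowing total mass below one does not change the extrema, because the test functions vanish at infinity.

*Normalization in (a).* Scale so that $\sup g_N=1$. Then $\|f_N\|_\infty\le1$, and (22) gives

$$|g_N(x+\mathrm iy)|\le2\exp\big(\tau|y|+\tau^2y^2/(4m)\big).$$

So the derivatives of each fixed order are uniformly bounded on $\mathbb R$. Moreover, any sequence of real translates of the $g_N$ has a subsequence converging locally uniformly on $\mathbb C$. The limit $g$ has type at most $\tau$, and $0\le g\le1$ on $\mathbb R$. If $\varepsilon<1$, then $s_N$ is bounded, and the uniform Lipschitz bound gives $S_N\ge c$.

*Normalization in (b).* The polynomial $Q_N=g_N*\gamma_{s_N}$ determines $g_N$ through $g_N(z)=\mathbb E\,Q_N(z+\mathrm i\sqrt{s_N}Z)$. In particular it is nonzero. Scale so that $\max|Q_N|=1$ on $[-m/\tau,m/\tau]$. By (14), $|Q_N(z)|\le e^{\tau|z|}$, and hence $|g_N(z)|\le Ce^{\tau|z|}$.

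Since $g_N\ge0$ on $[-m/\tau^2,m/\tau^2]$, a Gaussian tail bound gives $Q_N\ge-Ce^{Cm-cm^2}$ on the smaller interval. Therefore $S_N=1$ for large $N$.

Along a subsequence, $Q_N$ converges locally uniformly to a function $Q$ of type at most $\tau$, with $|Q|\le1$ on $\mathbb R$. Then $g_N$ converges to $g=\mathbb E\,Q(\cdot+\mathrm i\sqrt sZ)$, where $s=\lim s_N$. This limit is nonnegative on $\mathbb R$, and it is bounded there by (E1).

When $\varepsilon<1$, both normalizations thus give a subsequence with $S_N\to S_\infty>0$ and $g_N\to g$. The function $g$ is bounded, nonnegative and of type at most $\tau$, and $g*\gamma_s\le S_\infty$, where $\gamma_0=\delta_0$. The functions $g_N$ and their derivatives of fixed order are dominated on $\mathbb R$ by $Ce^{\tau|x|}$, so limits pass through Gaussian convolutions. We now obtain a contradiction in each regime.

*Case $\varepsilon=0$.* Taylor's formula gives

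$$g_N(0)-(g_N*\gamma_{s_N})(0)=-2\varepsilon_Ng_N''(0)+O(\varepsilon_N^2).$$

So (23) yields $-2g''(0)\ge S_\infty$. But $0\le g\le S_\infty$, and (E2) applied to $g-S_\infty/2$ gives $2|g''(0)|\le\tau^2S_\infty$. This is impossible.

*Case $0<\varepsilon<1$.* Put $\alpha=1-\varepsilon$ and $s=s(\varepsilon)$. The limit of (23) is

$$\alpha g(0)\ge\alpha(g*\gamma_s)(0)+\varepsilon S_\infty.\tag{24}$$

Let $\bar G_l=\alpha\delta_0+H_l$, $l=0,1$, be a pair attaining $s(\varepsilon)$. By (3) and (E3), the measure $\bar G_0-\gamma_s*\bar G_1$ annihilates every entire function of type less than one that is bounded on $\mathbb R$. Hence

$$\alpha g(0)+H_0(g)=\alpha(g*\gamma_s)(0)+H_1(g*\gamma_s)\le\alpha g(0),$$

so $H_0(g)=0$.

Choose $0<\xi<1-\tau$. The function $g(x)(1-\cos\xi x)$ is bounded and nonnegative, has type less than one, and has integral zero under $\bar G_0$. Its integral under $\gamma_s*\bar G_1$ is therefore zero too. That measure has a positive density, so $g\equiv0$. This contradicts (24).

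*Case $\varepsilon=1$, which arises only in (a).* Here (23) gives $S_N\le(1+o(1))\alpha_N$. Choose $x_N$ with $g_N(x_N)\to1$, and let $g$ be a limit of the translates $g_N(x_N+\cdot)$. Then $g(0)=1$. Since $s_N\to\infty$, Fatou's lemma gives

$$\int g\le\liminf\int g_N(x_N+x)\,e^{-x^2/(2s_N)}dx\le\liminf\sqrt{2\pi s_N}\,S_N\le2\pi.$$

By (E4), $1=g(0)\le\tau$, a contradiction. ■

## References

[1] E. Tsakonas, J. Jaldén, N. D. Sidiropoulos, and B. Ottersten, "Sparse conjoint analysis through maximum likelihood estimation," *IEEE Trans. Signal Process.*, vol. 61, 2013, doi:10.1109/TSP.2013.2278529.

[2] G. Mateos and G. B. Giannakis, "Robust conjoint analysis by controlling outlier sparsity," in *Proc. Eur. Signal Process. Conf.*, 2011.

[3] Z. Ben-Haim and Y. C. Eldar, "The Cramér-Rao bound for estimating a sparse parameter vector," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[4] Y. Plan and R. Vershynin, "Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

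[5] N. Matsumoto and A. Mazumdar, "Robust 1-bit compressed sensing with iterative hard thresholding," arXiv:2310.08019.

[6] N. Matsumoto and A. Mazumdar, "Learning sparse generalized linear models with binary outcomes via iterative hard thresholding," arXiv:2502.18393.

[7] J. Chen, A. Mazumdar, and M. Yuan, "Near-optimal lower bounds on one-bit compressed sensing of approximately sparse signals," arXiv:2607.06750.

[8] J. Chen and A. Mazumdar, "Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design," arXiv:2608.17260.

[9] L. Comminges, O. Collier, M. Ndaoud, and A. B. Tsybakov, "Adaptive robust estimation in sparse vector model," *Ann. Statist.*, vol. 49, 2021.

[10] S. Kotekal and C. Gao, "Optimal estimation of the null distribution in large-scale inference," arXiv:2401.06350.

[11] T. T. Cai and J. Jin, "Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing," *Ann. Statist.*, vol. 38, 2010.

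[12] S. Kotekal, "Variance estimation in compound decision theory under boundedness," in *Proc. Adv. Neural Inf. Process. Syst.*, vol. 37, 2024.

[13] C. Butucea and C. Matias, "Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model," *Bernoulli*, vol. 11, 2005.

[14] D. R. Brillinger, "A generalized linear model with 'Gaussian' regressor variables," in *A Festschrift for Erich L. Lehmann*. Wadsworth, 1983.

[15] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge Univ. Press, 1998.

[16] D. L. Donoho and R. C. Liu, "Geometrizing rates of convergence, II," *Ann. Statist.*, vol. 19, 1991.

[17] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, vol. 113, 1999.

[18] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.*, vol. 39, 2011.

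[19] H. N. Mhaskar and E. B. Saff, "Where does the sup norm of a weighted polynomial live?" *Constr. Approx.*, vol. 1, 1985.

[20] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[21] G. Szegő, *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., 1975.

[22] A. F. Timan, *Theory of Approximation of Functions of a Real Variable*. Pergamon, 1963.

[23] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér-Rao bound," *Bernoulli*, vol. 1, 1995.

[24] R. P. Boas, *Entire Functions*. Academic Press, 1954.
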